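# A NOTE ON THE SHARP LAST-ITERATE RATE OF GRADIENT PROJECTION WITH EXACT STEPSIZES FOR SMOOTH CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiu, Wang and Kong proved that the gradient projection method with exact search over $[0,c]$ converges if the objective is convex, its gradient is $L$-Lipschitz, and a solution exists. We determine how fast the iterates become stationary under these assumptions. For $cL\ge1$ and initial distance $R$ from the solution set, the worst-case residual of the $N$th iterate is $LR\min\{1,(cL)^2/N\}$, up to absolute constants. The upper bound holds for every closed convex constraint set in every dimension. The lower bound is attained by unconstrained problems in four variables, where the residual is the gradient norm. On a fixed problem the residual is $o(1/k)$. If the bound $c$ is removed and the solution set is bounded, it is $o(1/\sqrt k)$. Neither rate can be improved.

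*Mathematics subject classification:* 90C25, 90C30, 65K05.

*Key words:* Gradient projection method, Exact stepsize rule, Last iterate, Lower bound.

## 1. Introduction

Let $\Omega\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $\Omega^*$ be the solution set of

$$\min\{f(x)\mid x\in\Omega\}.\tag{1}$$

Throughout, we assume:

**(A)** $f$ is convex on $\Omega$, and $\nabla f$ is $L$-Lipschitz on $\Omega$.

Write $P$ for the projection onto $\Omega$ and $x(\alpha)=P[x-\alpha\nabla f(x)]$. The gradient projection method of Goldstein [6] and of Levitin and Polyak [9] starts from $x^0\in\Omega$ and sets

$$x^{k+1}=x^k(\alpha_k).\tag{2}$$

Exact minimization along the arc $x^k(\cdot)$ goes back to McCormick and Tapia [10], and Hager and Park [8] applied it to graph partitioning. Xiu, Wang and Kong [16] studied the bounded exact rule

$$\alpha_k\in\arg\min\{f(x^k(\alpha))\mid 0\le\alpha\le c\}.\tag{3}$$

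If (A) holds and $\Omega^*\ne\emptyset$, their results show that $x^k$ converges to a solution. If also $\inf_k\alpha_k>0$, they show that $\nabla_\Omega f(x^k)\to0$. Here $\nabla_\Omega f(x)$ is the projected gradient of Calamai and Moré [4], the projection of $-\nabla f(x)$ onto the tangent cone of $\Omega$ at $x$. No rates are given in [16], which closes by raising the question of how to choose $c$.

We ask how far these conclusions can be strengthened, and what a large $c$ costs. Besides the projected gradient we use the residual

$$r(x)=L\|x-x(1/L)\|.\tag{4}$$

For $\Omega=\mathbb R^n$, both $r(x)$ and $\|\nabla_\Omega f(x)\|$ equal $\|\nabla f(x)\|$.

For gradient descent with the constant stepsize $1/L$, the last gradient has worst-case order $LR/N$, where $R=\operatorname{dist}(x^0,\Omega^*)$; see [14]. In that setting both the gradient norms and the decrements of $f$ are nonincreasing [2]. Exact search destroys the monotonicity of the gradient norms. The standard estimates then give order $1/N$ for the best iterate, but only $1/\sqrt N$ for the last.

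The closest results on exact search that we know concern strongly convex functions. Taylor, Hendrickx and Glineur [13] found the sharp linear rate of the function values. De Klerk, Glineur and Taylor [5] bounded the growth of the gradient in one step in terms of the condition number. The examples of Gonzaga [7] and of Bolte and Pauwels [3] concern nonconvergence of the iterates, and recent lower bounds such as [15] concern stepsizes fixed in advance.

In Section 3 we prove that, for $cL\ge1$, the worst-case value of $r(x^N)$ lies between two absolute multiples of

$$LR\,\min\Big\{1,\frac{(cL)^2}{N}\Big\}.\tag{5}$$

Thus the last iterate does achieve the rate $1/N$, but its gradient may still be of order $LR$ after $(cL)^2$ iterations. Without constraints, the Armijo rule with the same largest stepsize has a bound that is only linear in $cL$. We also find the sharp rate on a fixed problem when the bound in (3) is constant or, for bounded $\Omega^*$, increasing or absent. In all our examples the exact stepsizes are unique, so no tie-breaking rule avoids them.

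## 2. Some Lemmas

We begin with two known results. The first is contained in [16, Lemmas 2.1–2.3 and the proof of Theorem 3.4].

**Lemma 2.1.** *Let $x,z\in\Omega$ and $\alpha>0$. Put $s(\alpha)=\|x-x(\alpha)\|$ and $\varphi(\alpha)=\langle\nabla f(x),x-x(\alpha)\rangle$. Then*

- (i) $\langle x(\alpha)-x+\alpha\nabla f(x),z-x(\alpha)\rangle\ge0$, *and* $s(\alpha)^2\le\alpha\varphi(\alpha)$;
- (ii) *$s$ and $\varphi$ are nondecreasing, while $s(\alpha)/\alpha$ and $\varphi(\alpha)/\alpha$ are nonincreasing;*
- (iii) $\langle\nabla f(x),x-z\rangle\le\|\nabla_\Omega f(x)\|\,\|x-z\|$;
- (iv) $\|\nabla_\Omega f(x(\alpha))\|\le s(\alpha)/\alpha+\|\nabla f(x(\alpha))-\nabla f(x)\|$.

**Lemma 2.2** (see [1, Proposition 2.1 and Theorem 2.4], and [12] for finite families). *Let $(x^i,g_i,f_i)$ be any family in $\mathbb R^n\times\mathbb R^n\times\mathbb R$. There is a convex function $f$ on $\mathbb R^n$ with $L$-Lipschitz gradient, $f(x^i)=f_i$ and $\nabla f(x^i)=g_i$ if and only if*

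$$f_j-f_i-\langle g_i,x^j-x^i\rangle-\frac1{2L}\|g_i-g_j\|^2\ge0\quad\text{for all }i,j.\tag{6}$$

In the next two lemmas we take $L=1$. This amounts to dividing $f$ by $L$ and multiplying the stepsizes by $L$. For a sequence (2), write

$$f_k=f(x^k),\qquad g_k=\nabla f(x^k),\qquad \Delta_k=f_k-f_{k+1},$$

and put $e_k=f_k-\min_\Omega f$ when $\Omega^*\neq\emptyset$. Exact search over any interval containing $1$ gives

$$f_{k+1}\le f(x^k(1)).\tag{7}$$

**Lemma 2.3.** *Suppose that (7) holds for all $k$.*

- (i) *We have $r(x^k)^2\le2\Delta_k$ and $\langle g_k,x^k-x^{k+1}\rangle\le2\max\{1,\alpha_k\}\Delta_k$.*
- (ii) *With $\gamma=\sqrt{2\Delta_k}$,*
$$\langle g_k,x^k-z\rangle\le\gamma\max\{\gamma,\|x^k-z\|\}\quad\text{for all }z\in\Omega.\tag{8}$$
- (iii) *If $\Omega^*\ne\emptyset$, then $2e_1\le\operatorname{dist}(x^0,\Omega^*)^2$. If moreover $N\ge1$ and $\operatorname{dist}(x^k,\Omega^*)\le D$ for $0\le k\le N$, then*
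$$e_N\le \frac{2D^2}N,\qquad\min_{1\le k\le N}\sqrt{2\Delta_k}\le \frac{4D}N.$$

*Proof.* Let $r=r(x^k)$ and $\varphi=\langle g_k,x^k-x^k(1)\rangle$. The Lipschitz condition, (7) and Lemma 2.1 (i) give
$$\Delta_k\ge\varphi-r^2/2\ge\varphi/2\ge r^2/2.$$
Together with Lemma 2.1 (ii), this proves (i).

Let $z\in\Omega$ and $d=\|x^k-z\|$. By Lemma 2.1 (i),
$$\langle g_k,x^k-z\rangle\le\varphi+rd-r^2\le\Delta_k+rd-r^2/2\le\Delta_k+d^2/2.$$
If $d\le\gamma$, the last expression is at most $\gamma^2$. If $d\ge\gamma$, then $\Delta_k+rd-r^2/2$ increases with $r\in[0,\gamma]$, so it is at most $\gamma d$. This proves (ii).

Now let $z$ be the solution nearest to $x^k$, so that $e_k\le\langle g_k,x^k-z\rangle$. The last display with $k=0$ gives the bound on $e_1$. For $1\le k\le N$ we therefore have $2\Delta_k\le2e_1\le D^2$, and (8) yields $e_k^2\le2D^2\Delta_k$. Hence $1/e_{k+1}\ge1/e_k+1/(2D^2)$ as long as $e_{k+1}>0$, which gives $e_k\le2D^2/k$. Finally, the decrements with $\lceil N/2\rceil\le k\le N$ number at least $N/2$ and have sum at most $4D^2/N$. One of them is at most $8D^2/N^2$. $\square$

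Consider a step $l$ for which, with some $K\ge1$,

$$0\le\alpha_l\le K/4,\qquad 2\alpha_l\langle g_l,x^l-x^{l+1}\rangle\le K\Delta_l.\tag{9}$$

By Lemma 2.3 (i), this holds with $K=4\kappa^2$ whenever (7) holds, $\kappa\ge1$ and $\alpha_l\le\kappa$. As in [16], Lemma 2.1 (i) and (9) give $\Delta_l\ge0$ and, for $z\in\Omega$,

$$\begin{aligned}\|x^{l+1}-z\|^2&\le\|x^l-z\|^2+2\alpha_l\langle g_l,z-x^{l+1}\rangle\\&\le\|x^l-z\|^2-2\alpha_l\langle g_l,x^l-z\rangle+K\Delta_l.\end{aligned}\tag{10}$$

The next lemma shows that one nearly stationary iterate controls all later ones, however much later. Its proof takes $z$ in (10) to be an iterate, a device familiar from the last-iterate analysis of subgradient methods [11]. Here both ends of a stretch of iterates are used.

**Lemma 2.4.** *Let $k\le j$. Suppose that (8) holds at $x^k$ for some $\gamma\ge0$, and that (9) holds for $k\le l\le j$. Then*
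$$\Delta_j\le9K\gamma^2.$$
*If $f$ is convex with $1$-Lipschitz gradient on all of $\mathbb R^n$, then also $\|g_{j+1}-g_j\|^2\le192K\gamma^2$.*

*Proof.* For $k\le i\le j+1$ define
$$E_i=f_i-f_{j+1},\qquad\tau_i=\sum_{l=i}^j\alpha_l,\qquad\sigma_i=\tau_i+K,\qquad I_i=\sum_{l=i}^j\alpha_l(E_l+E_{l+1}).$$
By convexity and $f_{l+1}\le f_l$, we may replace $2\langle g_l,x^l-z\rangle$ in (10) by $f_l+f_{l+1}-2f(z)$. Summing over $l=i,\dots,j$, first with $z=x^{j+1}$ and then with $z=x^i$, we get
$$I_i-KE_i\le\|x^{j+1}-x^i\|^2\le2\tau_iE_i-I_i+KE_i.$$
The two ends of this inequality, and the partial sums with $z=x^i$, show that

$$I_i\le\sigma_iE_i,\qquad\|x^l-x^i\|^2\le(2\tau_i+K)E_i\quad(i\le l\le j+1).\tag{11}$$

In particular, for $i\le j$,
$$I_i-I_{i+1}=\alpha_i(E_i+E_{i+1})\ge\alpha_i\Big(\frac{I_i}{\sigma_i}+\frac{I_{i+1}}{\sigma_{i+1}}\Big).$$
Since $\alpha_i=\sigma_i-\sigma_{i+1}$, this is equivalent to $I_{i+1}/\sigma_{i+1}^2\le I_i/\sigma_i^2$.

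Convexity, (8) and (11) give $E_k\le\gamma\max\{\gamma,\sqrt{2\sigma_kE_k}\}$, whence $E_k\le2\sigma_k\gamma^2$. Consequently

$$I_i/\sigma_i^2\le I_k/\sigma_k^2\le E_k/\sigma_k\le2\gamma^2\qquad(k\le i\le j).\tag{12}$$

From now on, let $i$ be the smallest index in $[k,j]$ with $\tau_i\le K$. If $\tau_k\le3K$, then $E_i\le E_k\le8K\gamma^2$. Otherwise, since the stepsizes are at most $K/4$, some $q\in[k,i)$ has $3K<\tau_q\le4K$. By (12),
$$2(\tau_q-K)E_i\le I_q\le2(\tau_q+K)^2\gamma^2.$$
As $(u+1)^2/(u-1)\le9$ on $[3,4]$, in both cases

$$\Delta_j\le E_i\le9K\gamma^2.\tag{13}$$

For the second assertion let $z=(x^j+x^{j+1})/2$. If $k\le l\le j$, then (6) and $f_{j+1}\le f_j\le f_l$ give
$$\|g_{j+1}-g_j\|^2\le2\|g_{j+1}-g_l\|^2+2\|g_j-g_l\|^2\le8\langle g_l,x^l-z\rangle.$$
It suffices to find $l$ for which the last inner product is at most $24K\gamma^2$. By (11) and (13), $\|x^i-z\|^2\le3KE_i\le27K^2\gamma^2$. If $i=k$, then $l=k$ works by (8). If $i>k$, then $\tau_i>3K/4$, and summing (10) gives
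$$2\sum_{l=i}^j\alpha_l\langle g_l,x^l-z\rangle\le4KE_i.$$
So one of these inner products is at most $8E_i/3\le24K\gamma^2$. $\square$

We turn to the tools for the lower bounds. We first construct descent sequences in the plane with freely chosen stepsizes. Two interleaved copies of such a sequence will then form an exact search sequence in $\mathbb R^4$.

**Definition 2.1.** *Consider a finite or infinite sequence of pairs $(p_k,\ell_k)$, where $p_k\in\mathbb R^2$ and $\ell_k$ is a nonconstant affine function on $\mathbb R^2$. Put $v_k=\nabla\ell_k$, $w_k=\|v_k\|^2$ and $h_k=\ell_k(p_k)$. The sequence is a **chain** if $p_{k+1}=p_k-\beta_kv_k$ with stepsizes $\beta_k>0$, and*

- (C1) $h_k-h_{k+1}\ge w_k+w_{k+1}$;
- (C2) $\ell_k(p_j)+w_k\le h_j-w_j$ *whenever* $\ell_k\ne\ell_j$;
- (C3) $\ell_k(0)+w_k<0<h_k-w_k$.

Points of the plane are written $(a,b)$. The *spike of size* $S>0$ is the pair
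$$p=(-4S,0),\qquad\ell(a,b)=-2S^2-Sa.$$
It has $h=2S^2$ and $w=S^2$, and by itself it is a chain. Scaling by $\lambda>0$ replaces $(p,\ell)$ with $(\lambda p,\lambda^2\ell(\cdot/\lambda))$. This preserves chains and their stepsizes, and multiplies the size of a spike by $\lambda$.

**Lemma 2.5.** *For integers $t\ge1$ and $m\ge64t^2$ there is a chain $\mathcal B(t,m)$ of $m+2t+2$ terms with the following properties.*

- (i) *It starts at a point $(A,0)$ with $4m\le A\le5m$ and ends with the spike of size $t$. Its first $m-1$ stepsizes equal $2$, and the others are at most $16t$.*
- (ii) *Its points satisfy $-4t\le a\le A$ and $|b|\le8t^{3/2}$, and all $h_k\le10m$.*
- (iii) *Its first $m$ gradients equal $(2,-\theta)$, where $0<\theta\le4t^{3/2}/m\le1$. The next $2t+1$ alternate between $(1,\sqrt t)$ and $(1,-\sqrt t)$.*
- (iv) *Every term satisfies $\ell_k(t^2,0)+w_k<0$.*

*Proof.* Put
$$B=8t^{3/2},\qquad U=8t+2(m-1),\qquad\theta=B/U,$$
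$$\bar a=32t^2+4t,\qquad\bar p=(\bar a,B),\qquad v=(2,-\theta).$$
Since $U\ge2m\ge128t^2$, the bound on $\theta$ in (iii) holds, and $\theta B\le t/2$. The chain has three parts.

*Slow part.* The $m$ points are $\bar p+uv$ for $u=U,U-2,\dots,8t$. All carry the function
$$\ell_s(p)=\bar a+4t^2-8t+\langle v,p-\bar p\rangle.$$
Here $4\le w\le5$, $0\le b\le B$ and $h\ge\bar a+4t^2-8t+4u$. The stepsizes equal $2$, and a final stepsize $8t$ leads to $\bar p$.

*Zigzag part.* The points are $(4t+16tj,(-1)^jB)$ for $j=2t,\dots,0$, the first being $\bar p$. They carry the functions
$$\ell_\pm(a,b)=a\pm\sqrt t\,b-4t^2,$$
with sign $(-1)^j$. Here $w=1+t$ and $h=a+4t^2$. The stepsizes equal $16t$, and a final stepsize $8t$ leads from $(4t,B)$ to $(-4t,0)$.

*Last term.* This is the spike of size $t$, whose function we denote by $\ell_e$.

We check (C1). Within the slow part $h$ drops by $2w$ per step. On entering the zigzag it drops by at least $24t\ge5+(1+t)$. Within the zigzag it drops by $16t\ge2(1+t)$. The last drop is $2t^2+4t\ge(1+t)+t^2$.

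For (C3) and (iv), note that $h\ge4t^2+4t>w$ before the spike. Also, for $0\le a\le t^2$,
$$\ell_s(a,0)=2a-28t^2-12t+\theta B\le-26t^2,\qquad\ell_\pm(a,0)\le-3t^2,\qquad\ell_e(a,0)\le-2t^2.$$

For (C2) there are five cases.

1. At a zigzag point, the opposite function $\ell_\mp$ equals $h-16t^2$, and $16t^2\ge2(1+t)$.
2. At a zigzag point, $a\le\bar a$ gives $\ell_s\le a+4t^2-8t+2\theta B\le h-7t$, and $7t\ge5+(1+t)$.
3. At a slow point, $\ell_\pm\le\bar a+2u+4t^2\le h-(2u-8t)\le h-8t$.
4. At slow and zigzag points, $a>0$ gives $\ell_e+t^2<0$, while $h-w>0$.
5. At $(-4t,0)$, the functions $\ell_s$ and $\ell_\pm$ are smaller than at the origin, so (C2) follows from (C3).

Finally, $A=\bar a+2U=4m+32t^2+20t-4\in[4m,5m]$, and the largest $h_k$ is $\ell_s(A,0)\le2A\le10m$. $\square$

**Lemma 2.6.** *Let a finite chain end with a spike of size $S$, and let $d>0$ satisfy $\ell_k(d,0)+w_k<0$ for all its terms. For all sufficiently large $m$ and all integers $1\le t\le\sqrt m/8$, appending $\mathcal B(t,m)$ scaled by $d/A$ gives a chain. The joining stepsize is $4+d/S$, and the new chain ends with a spike of size at least $dt/(5m)$.*

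*Proof.* The appended part starts at $(d,0)$, which gives the joining stepsize. The size of its spike is $dt/A$. Only (C1) at the junction and (C2) between old and new terms need checking.

Let $m\to\infty$. By Lemma 2.5, uniformly in $t$, the new points approach the segment $\Sigma=[0,d]\times\{0\}$, and the new values $h$ and gradients $v$ tend to zero. So the new affine functions tend to zero uniformly on bounded sets. The finitely many old terms satisfy $\ell_k+w_k<0$ on $\Sigma$ and $h_k-w_k>0$. The required inequalities therefore hold for large $m$. $\square$

By (C3), every sufficiently small $d>0$ is allowed in Lemma 2.6. Call a chain *complete* if it is obtained by applying that lemma infinitely often, with $d\to0$ and $m\to\infty$. Its points then tend to $0$.

The next construction uses the fact that exact search becomes block minimization when each gradient lies in one block of variables. Bolte and Pauwels [3] used this fact in the plane.

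**Lemma 2.7.** *For every complete chain there is a convex function $f$ on $\mathbb R^4$, with $8$-Lipschitz gradient and unique minimizer $0$, such that the points*
$$x^{2k}=(p_k,p_k),\qquad x^{2k+1}=(p_{k+1},p_k)$$
*have the following properties. For $i\in\{2k,2k+1\}$, the function $\alpha\mapsto f(x^i-\alpha\nabla f(x^i))$ has a unique minimizer $\alpha_i$ on $\mathbb R$, and*
$$0<\alpha_i\le\beta_k,\qquad x^{i+1}=x^i-\alpha_i\nabla f(x^i),\qquad\|v_k\|\le\|\nabla f(x^i)\|\le\sqrt2\,\|v_k\|.$$

*Proof.* Define preliminary data
$$g_{2k}=(v_k,0),\quad f_{2k}=h_k+w_k/2,\qquad g_{2k+1}=(0,v_k),\quad f_{2k+1}=h_k,$$
and add an index $*$ with $x^*=0$, $g_*=0$, $f_*=0$. These data are bounded, and $f_0>f_1>\dots>0$. We claim that

$$\Gamma_{i,j}:=f_j-f_i-\langle g_i,x^j-x^i\rangle\ge\tfrac14\|g_i-g_j\|^2\quad\text{for all }i,j.\tag{14}$$

For pairs involving $*$ this follows from (C3). For the others put $\xi_{k,j}=h_j-\ell_k(p_j)$. By (C2), either $\xi_{k,j}=0$ and $v_k=v_j$, or $\xi_{k,j}\ge w_k+w_j$. Using also (C1) in the last line, we obtain
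$$\begin{aligned}
\Gamma_{2k,2j}&=\xi_{k,j}+(w_j-w_k)/2\ge\tfrac14\|v_k-v_j\|^2,\\
\Gamma_{2k+1,2j+1}&=\xi_{k,j}\ge\tfrac14\|v_k-v_j\|^2,\\
\Gamma_{2k+1,2j}&=\xi_{k,j}+w_j/2\ge\tfrac14(w_k+w_j),\\
\Gamma_{2k,2j+1}&=h_j-h_{j+1}+\xi_{k,j+1}-w_k/2\ge w_j+w_k/2.
\end{aligned}$$
Gradients of opposite parity are orthogonal, so (14) follows.

We next make the interpolation inequalities strict. Choose $\eta>0$ so small that $\lambda_i:=1+2\eta f_i\le\sqrt2$ and $\eta\|g_i\|^2\le1$ for all $i$. Put $F_i=f_i+\eta f_i^2$ and $G_i=\lambda_ig_i$. Then
$$F_j-F_i-\langle G_i,x^j-x^i\rangle=\lambda_i\Gamma_{i,j}+\eta(f_i-f_j)^2.$$
Since $G_i-G_j=\lambda_i(g_i-g_j)+2\eta(f_i-f_j)g_j$, (14) gives
$$\tfrac1{16}\|G_i-G_j\|^2\le\Gamma_{i,j}+\tfrac\eta2(f_i-f_j)^2.$$
Thus the triples $(x^i,G_i,F_i)$ satisfy (6) for $L=8$, with left side at least $\frac\eta2(f_i-f_j)^2$.

For $i\ne*$, the number $\zeta_i=\frac\eta2\inf_{j\ne i}(f_i-f_j)^2$ is positive. Replace the $i$th triple by the family
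$$\big(x^i+u,\ G_i+8u,\ F_i+\langle G_i,u\rangle+4\|u\|^2\big),\qquad\|u\|\le\varepsilon_i,$$
where $\varepsilon_i\le1$ and $\varepsilon_*=0$. Within one family, (6) holds with equality. Between families $i$ and $j$, its left side changes by at most $C(\varepsilon_i+\varepsilon_j)$, where $C$ is independent of $i,j$ because the data are bounded. Taking $0<\varepsilon_i\le\zeta_i/(2C)$ for $i\neq *$ preserves (6).

Lemma 2.2 now gives a convex $f$ with $8$-Lipschitz gradient such that $\nabla f(0)=0$, $\nabla f(x^i)=\lambda_ig_i$, and $f$ is strictly convex near each $x^i$, $i\ne*$. For $i\in\{2k,2k+1\}$ we have
$$x^{i+1}=x^i-(\beta_k/\lambda_i)\nabla f(x^i),\qquad\langle\nabla f(x^{i+1}),\nabla f(x^i)\rangle=0.$$
So $x^{i+1}$ minimizes $f$ on the search line, and local strict convexity makes it the only minimizer there.

Finally, let $z$ minimize $f$, and let $(a,b)$ be either of its two planar components. From $\langle\nabla f(x^i),z-x^i\rangle\le0$ we get $\langle v_k,(a,b)-p_k\rangle\le0$ for all $k$. Let $k\to\infty$, so that $p_k\to0$. The spikes give $a\ge0$. The slow terms, for which $\theta\to0$, give $a\le0$. The zigzag terms then give $b=0$. Hence $z=0$. $\square$

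## 3. Main Results

Put $\kappa=cL$. We first bound how much ground the method can lose after reaching a nearly stationary point.

**Theorem 3.1.** *Assume (A) and $\kappa\ge1$, and let $\{x^k\}$ satisfy (2) and (3). Then for all $j\ge k$,*
$$r(x^j)\le9\kappa\|\nabla_\Omega f(x^k)\|,\qquad f(x^j)-f(x^{j+1})\le72\kappa^2\big(f(x^k)-f(x^{k+1})\big).$$

*Proof.* Take $L=1$. Then (9) holds with $K=4\kappa^2$, and Lemmas 2.3 (i) and 2.4 give

$$r(x^j)^2\le2\Delta_j\le72\kappa^2\gamma^2\tag{15}$$

for every $\gamma\ge0$ satisfying (8) at $x^k$. By Lemmas 2.1 (iii) and 2.3 (ii), both $\|\nabla_\Omega f(x^k)\|$ and $\sqrt{2\Delta_k}$ are such numbers. $\square$

Applying (15) at the best earlier iterate gives a rate for the last one.

**Theorem 3.2.** *Assume (A), $\kappa\ge1$ and $\Omega^*\ne\emptyset$. Let $\{x^k\}$ satisfy (2) and (3), and let $R=\operatorname{dist}(x^0,\Omega^*)$. Then for $N\ge1$,*

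$$\frac1c\|x^{N+1}-x^N\|\le r(x^N)\le LR\min\Big\{1,\frac{85\kappa^2}N\Big\}.\tag{16}$$

*If $f$ is convex with $L$-Lipschitz gradient on all of $\mathbb R^n$, then also*

$$\min\{1,L\alpha_N\}^{1/2}\,\|\nabla_\Omega f(x^{N+1})\|\le LR\min\Big\{3,\frac{370\kappa^2}N\Big\}.\tag{17}$$

*Proof.* Take $L=1$. The first inequality in (16) follows from Lemma 2.1 (ii).

Let $x^*$ be the solution nearest to $x^0$. Since $x^*(\alpha_0)=x^*$ and $P$ is nonexpansive, $\|x^1-x^*\|\le(1+\kappa)R\le2\kappa R$. By Lemma 2.3 (iii), $2e_1\le R^2$. Summing (10) from $l=1$ with $z=x^*$ and $K=4\kappa^2$ gives
$$\|x^k-x^*\|^2\le4\kappa^2R^2+4\kappa^2e_1\le6\kappa^2R^2\quad\text{for all }k.$$
By Lemma 2.3 (iii), some $k\in[1,N]$ has $\gamma:=\sqrt{2\Delta_k}\le10\kappa R/N$. Now (15) and $\Delta_N\le e_1$ yield
$$r(x^N)\le\sqrt{2\Delta_N}\le R\min\{1,85\kappa^2/N\},$$
which proves (16).

For (17) we may assume $\alpha_N>0$. Lemmas 2.1 (i), 2.1 (iv) and 2.3 (i) give
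$$\|\nabla_\Omega f(x^{N+1})\|\le\sqrt{2\Delta_N/\min\{1,\alpha_N\}}+\|g_{N+1}-g_N\|.$$
By Lemma 2.4, the last term is at most $28\kappa\gamma\le280\kappa^2R/N$. It is also at most $2R$, because (6) and the optimality of $x^*$ give $\|g_k-\nabla f(x^*)\|^2\le2e_k\le R^2$ for $k\ge1$. $\square$

Our principal result is that the order of the residual bound is attained for every $N$ and every $\kappa\ge1$.

**Theorem 3.3.** *Let $L,R,c>0$ with $\kappa=cL\ge1$, let $N\ge1$, and put $\nu=\min\{\kappa,\sqrt N\}$. There are a convex function $f$ on $\Omega=\mathbb R^4$, with $L$-Lipschitz gradient and unique minimizer $0$, and a point $x^0$ with $\|x^0\|=R$, such that the stepsizes (3) are unique and*

$$\|\nabla f(x^N)\|\ge2^{-21}LR\min\Big\{1,\frac{\kappa^2}N\Big\},\qquad\|x^{N+1}-x^N\|\ge2^{-26}\,\frac{\nu^3R}N.\tag{18}$$

*If $\kappa\ge128$ and $N\ge\kappa^2$, the same example has $\|\nabla f(x^N)\|\ge10^{-3}\kappa\,\|\nabla f(x^2)\|$.*

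*Proof.* Note that $\min\{1,\kappa^2/N\}=\nu^2/N$. By scaling $f$ and $x$, it suffices to treat one convenient pair $L,R$ for each $\kappa$ and $N$.

*Case 1: $\nu\ge128$.* Take $L=8$ and
$$t=\lfloor\nu/128\rfloor,\qquad m=\lfloor N/2\rfloor-2t-2,\qquad\rho=m/t.$$
Then $t\ge\nu/256$, $c\ge16t$ and $m\ge64t^2$. Hence $\rho\ge64t$ and $\rho^2\ge64m$.

Let $(p_0,\ell_0)$ be the spike of size $\rho$, and follow it by $\mathcal B(t,m)$. The first stepsize is $4+A/\rho\le4+5t$. We check that the result is a chain.

- At the junction, (C1) holds because $h_0-w_0=\rho^2\ge10m+5$.
- At the points of $\mathcal B(t,m)$ we have $a\ge-4t$, so $\ell_0+w_0\le-\rho^2+4t\rho<0$.
- At $p_0$, the slow and zigzag functions are smaller than at the origin, while $\ell_e(p_0)+t^2\le4t\rho\le h_0-w_0$.

Together with (C3), the last two items give (C2).

The chain ends at index $M=m+2t+2=\lfloor N/2\rfloor$ with the spike of size $t$. By Lemma 2.5 (iv) and $\ell_0(t^2,0)+w_0<0$, we may apply Lemma 2.6 with $d=t^2$. The joining stepsize is $4+t$. We then apply that lemma infinitely often, with $d\le S$ and $d\to0$. In all these applications we append chains $\mathcal B(1,m')$ with $m'\to\infty$. The result is a complete chain whose stepsizes are all at most $16t\le c$.

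Let $f$ and $\{x^i\}$ be given by Lemma 2.7. Then $\{x^i\}$ is the unique sequence generated from $x^0$ by (2) and (3). Since $N\in\{2M,2M+1\}$,
$$\|\nabla f(x^N)\|\ge t,\qquad\|x^{N+1}-x^N\|=4t+t^2,\qquad R=4\sqrt2\,\rho\le3N/t.$$
Therefore
$$\frac{\|\nabla f(x^N)\|}{LR}\ge\frac{t^2}{24N},\qquad\frac{\|x^{N+1}-x^N\|}R\ge\frac{t^3}{3N},$$
and (18) follows from $t\ge\nu/256$. The last assertion follows because $\|\nabla f(x^2)\|\le\sqrt2\,\|v_1\|\le\sqrt{10}$.

*Case 2: $\nu<128$.* Take $L=1$. It suffices to obtain $\|\nabla f(x^N)\|\ge R/(8N)$ with $\alpha_N\ge1$, and the usual quadratic examples do this.

If $\kappa\le2$, let $f(y)=y^2/(8N)$ on $\mathbb R$. Every stepsize equals $\kappa$, and
$$|f'(x^N)|=\frac R{4N}\Big(1-\frac\kappa{4N}\Big)^N\ge\frac R{8N}.$$

If $\kappa>2$, let $f(y)=\frac12\big(y_1^2+y_2^2/(2N+1)\big)$ and $x^0=(1,2N+1)$, so that $R\le4N$. Every stepsize equals $(2N+1)/(N+1)\in[1,2]$, and
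$$\|\nabla f(x^N)\|=\sqrt2\Big(\frac N{N+1}\Big)^N\ge\frac12.$$

To pass to $\mathbb R^4$, add half the squares of the remaining variables and start those variables at zero. $\square$

Theorems 3.2 and 3.3 establish (5). They also show that the worst-case steplength has order $\kappa^3R/N$ when $N\ge\kappa^2$, and that the factor $9\kappa$ in Theorem 3.1 has the right order. Without constraints, the stepsize (3) at a nonstationary point is at least $1/L$ when $\kappa\ge1$. So the right side of (17) is sharp up to a constant as well.

**Remark 3.1.** The Armijo rule depends more mildly on $c$. Let $\Omega=\mathbb R^n$, $\Omega^*\neq\emptyset$, $L=1$ and $\kappa\ge1$. Fix $\mu,\omega\in(0,1)$, and let $\alpha_k$ be the largest of $c,c\omega,c\omega^2,\dots$ for which $\Delta_k\ge\mu\alpha_k\|g_k\|^2$. Then $\Delta_k\ge\chi\|g_k\|^2$ with $\chi=\mu\min\{1,2\omega(1-\mu)\}$, and (9) holds with $K=4\kappa/\mu$.

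By (10) and $e_0\le R^2/2$, the iterates stay within $D=\sqrt K R$ of a solution, so $e_k^2\le D^2\Delta_k/\chi$. The argument of Lemma 2.3 (iii) gives $\min_{k\le N}\|g_k\|\le2D/(\chi N)$, and Lemma 2.4 yields
$$\|g_N\|\le\frac{24}{\mu\chi^{3/2}}\cdot\frac{\kappa R}N.$$
For $N\ge\kappa^2$, the worst case of the exact rule thus exceeds that of the Armijo rule by a factor of order at least $\kappa$.

The function in Theorem 3.3 depends on $N$. We finish with the best rate that holds along the whole sequence for each fixed problem. Let $0<c_0\le c_1\le\dots\le\infty$, and use (3) with $c_k$ in place of $c$ at iteration $k$. If $c_k=\infty$, the search is over all $\alpha\ge0$ and a minimizer is assumed to exist. Put $\nu_k=\min\{c_k,\sqrt k\}$.

**Theorem 3.4.** (a) *Assume (A) and $\Omega^*\ne\emptyset$, and suppose that $\{c_k\}$ or $\Omega^*$ is bounded. Then*
$$r(x^k)=o(\nu_k/k).$$
*If $\{c_k\}$ is bounded, then $\|x^{k+1}-x^k\|=o(1/k)$. If in addition $\inf_k\alpha_k>0$, then $\|\nabla_\Omega f(x^k)\|=o(1/k)$.*

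(b) *For every such sequence $\{c_k\}$ and every positive sequence $\delta_k\to0$, there are a convex function $f$ on $\Omega=\mathbb R^4$, with Lipschitz gradient and a unique minimizer, and a point $x^0$, such that the stepsizes are unique and*
$$\|\nabla f(x^k)\|\ge\delta_k\,\nu_k/k\quad\text{for infinitely many }k.$$

*Proof.* (a) By Lemma 2.1 (ii), increasing $L$ changes $r$ by at most a constant factor. After doing so and rescaling, we may assume $L=1\le c_0$.

The iterates are bounded. If $\{c_k\}$ is bounded, this follows from (10). If $\Omega^*$ is bounded, it holds because the level sets of the convex function $f$ on $\Omega$ are then bounded. Lemma 2.3 (iii) gives $e_k\to0$, and by compactness
$$D_N:=\sup_{k\ge\lfloor N/2\rfloor}\operatorname{dist}(x^k,\Omega^*)\to0.$$

Apply Lemma 2.3 (iii) to the sequence starting at index $\lfloor N/2\rfloor$. It gives $e_N\le4D_N^2/N$ and an index $k\le N$ with $\sqrt{2\Delta_k}\le8D_N/N$. The first bound implies $r(x^N)\le3D_N/\sqrt N$. If $c_N<\infty$, the second bound and (15) with $\kappa=c_N$ imply $r(x^N)\le68c_ND_N/N$. Thus $r(x^N)=o(\nu_N/N)$.

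The other claims follow from Lemma 2.1 (ii) and (iv), which give
$$\|x^{k+1}-x^k\|\le c_k\,r(x^k),\qquad\|\nabla_\Omega f(x^{k+1})\|\le(1+1/\alpha_k)\|x^{k+1}-x^k\|.$$

(b) If $f$ works for the bounds $\Lambda c_k$, where $\Lambda\ge1$, then $\Lambda f$ works for the bounds $c_k$. So we may assume $c_0\ge16$. There are infinitely many $m$ with

$$\nu_{3m}\le2\nu_m.\tag{19}$$

Otherwise $\nu_{3^im}\ge2^i\nu_m$ for some $m\ge1$ and all $i$, contradicting $\nu_k\le\sqrt k$.

We build a complete chain in stages, starting from the spike of size $1$. Suppose that before stage $i$ the chain ends at index $M$ with a spike of size $S$. First fix $d\le\min\{S,1/i\}$ allowed by Lemma 2.6. Then choose a large $m\ge256i$ satisfying (19), put $t=\lfloor\nu_m/16\rfloor\ge1$, and append the scaled chain $\mathcal B(t,m)$. Its spike corresponds in Lemma 2.7 to the iteration
$$k=2(M+m+2t+2).$$
We take $m$ so large that Lemma 2.6 applies, $k\le3m$, and $\delta_k\le d/320$.

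The joining stepsize and the next $m-1$ stepsizes are at most $5\le c_0$. The remaining ones are at most $16t\le c_m$, and they are used only at iterations of index at least $m$. Hence the stepsizes supplied by Lemma 2.7 respect all the bounds, and its sequence is the one generated by the method. At the iteration $k$ belonging to each stage,
$$\|\nabla f(x^k)\|\ge\frac{dt}{5m}\ge\frac{d\,\nu_m}{160\,m}\ge\frac{d\,\nu_k}{320\,k}\ge\delta_k\frac{\nu_k}k.\qquad\square$$

For constant $c$, Theorem 3.4 improves the conclusion $\nabla_\Omega f(x^k)\to0$ of [16, Theorem 3.4] to $o(1/k)$ under the same hypotheses, and shows that no faster rate holds in general. For $c_k\equiv\infty$ and $\Omega=\mathbb R^n$, the method is Cauchy's steepest descent. When $n\ge4$ and the solution set is nonempty and bounded, its best general rate for the gradient norm is $o(1/\sqrt k)$.

## 4. Concluding Remarks

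For smooth convex problems, the bound $c$ in the exact stepsize rule raises the exponent of the last-iterate rate from $1/2$ to $1$. The price of a large $c$ is a factor of order $(cL)^2$. The proofs show where the two factors $cL$ arise: early long steps can multiply the distance to the solution set by about $cL$, and late ones can multiply the gradient by about $cL$. Among the choices $c\ge1/L$, the best worst-case order for large $N$ is therefore obtained when $c$ is comparable with $1/L$.

This conclusion concerns the convex worst case and does not bear on the benefit of long steps for the nonconvex problems of [8]. The absolute constants have not been optimized. We have not determined the sharp dependence on $cL$ in dimensions two and three, or whether the dependence on $\alpha_N$ in (17) is optimal.

## References

[1] Azagra, D., Le Gruyer, E. and Mudarra, C., Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, *J. Funct. Anal.*, **274** (2018), 3003-3032; arXiv:1706.02235.

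[2] Barzilai, G., Shamir, O. and Zamani, M., Are convex optimization curves convex?, arXiv:2503.10138, 2025.

[3] Bolte, J. and Pauwels, E., Curiosities and counterexamples in smooth convex optimization, *Mathematical Programming*, **195** (2022), 553-603.

[4] Calamai, P.H. and Moré, J.J., Projected gradient methods for linearly constrained problems, *Mathematical Programming*, **39** (1987), 93-116.

[5] de Klerk, E., Glineur, F. and Taylor, A.B., Worst-case convergence analysis of inexact gradient and Newton methods through semidefinite programming performance estimation, *SIAM J. Optim.*, **30** (2020), 2053-2082.

[6] Goldstein, A.A., Convex programming in Hilbert space, *Bull. Amer. Math. Soc.*, **70** (1964), 709-710.

[7] Gonzaga, C.C., Two facts on the convergence of the Cauchy algorithm, *J. Optim. Theory Appl.*, **107** (2000), 591-600.

[8] Hager, W.W. and Park, S., The gradient projection method with exact line search, *J. Global Optimization*, **30** (2004), 103-118.

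[9] Levitin, E.S. and Polyak, B.T., Constrained minimization methods, *USSR Comput. Math. Math. Phys.*, **6** (1966), 1-50.

[10] McCormick, G.P. and Tapia, R.A., The gradient projection method under mild differentiability conditions, *SIAM J. Control*, **10** (1972), 93-98.

[11] Shamir, O. and Zhang, T., Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, *Proc. 30th International Conference on Machine Learning*, 2013, 71-79.

[12] Taylor, A.B., Hendrickx, J.M. and Glineur, F., Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Mathematical Programming*, **161** (2017), 307-345.

[13] Taylor, A.B., Hendrickx, J.M. and Glineur, F., Exact worst-case convergence rates of the proximal gradient method for composite convex minimization, *J. Optim. Theory Appl.*, **178** (2018), 455-476.

[14] Teboulle, M. and Vaisbourd, Y., An elementary approach to tight worst case complexity analysis of gradient based methods, *Mathematical Programming*, **201** (2023), 63-96.

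[15] Tsai, C.-E., Fatkhullin, I., Zhang, L. and He, N., Lower bounds for anytime acceleration of gradient descent, arXiv:2607.02053, 2026.

[16] Xiu, N., Wang, C. and Kong, L., A note on the gradient projection method with exact stepsize rule, *J. Comput. Math.*, **25** (2007), 221-230.
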